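# Patient Agents Sustain Doubly Exponentially Many Stable Populations in the Repeated Prisoner's Dilemma with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russell, Leung and Turrini study replicator dynamics on the $2^m$ action sequences of length $m$ in the Prisoner's Dilemma with restarts. As the discount factor $\gamma$ tends to one, they count the stable sequences and identify this count with the number of basins of attraction. We determine how far that identification extends. For every Prisoner's Dilemma and every fixed $\gamma<1$ above an explicit threshold, the number of exponentially stable populations is $2^{\Theta(2^m)}$ as $m\to\infty$, and doubly exponentially many are evolutionarily stable. Below a second explicit threshold, almost every trajectory converges to a single sequence, whatever $m$ is. For the payoffs $(5,3,1,0)$ these thresholds are $0.714\ldots$ and $0.686\ldots$. We also show that stable mixed populations first appear at a length of order $(1-\gamma)^{-1/2}$ as $\gamma\to1$, and we find the exact constant.

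**Keywords:** Cooperation, Restarts, Evolutionary Stability, Replicator Dynamics

## 1 Introduction

Partners who cannot inspect each other's past can still cooperate if a relationship is costly to begin. The trigger-restart mechanism models this: each agent follows a fixed sequence of actions, and a disagreement sends the pair back to the first round. An opening phase of mutual defection, the hazing period, turns the restart into a punishment [2].

Russell, Leung and Turrini [1] place this game under replicator dynamics. For fixed length $m\ge\kappa$ and $\gamma\to1$, they find $1+2^{m-\kappa}$ pure equilibria, where $\kappa$ depends on the payoffs, and they read this as the number of basins of attraction. That reading requires the population to settle on a single sequence.

A restart can also be a reward. Two agents who have cooperated for a while, and whose plans contain a long spell of defection, would both gain from starting again. Each then does better against the other than against a copy of itself, so the two plans can coexist. We show that such coexistence can be nested at a constant fraction of all histories.

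**Contribution.** For stage payoffs $T>R>P>S$, put

$$a=\frac{T-R}{R-P},\qquad b=\frac{P-S}{R-P},\qquad g=a+b,\qquad \kappa=\lfloor a\rfloor+2 .$$

Let $\gamma_0\in(0,1)$ solve $g(1-\gamma)=\gamma\max\{\gamma,\frac12\}$, and let $\gamma_1=\frac{g+1}{g+2}$. Call an exponentially stable population a *sink*.

- For fixed $\gamma>\max\{\gamma_1,\frac1{g+1}\}$ and large $m$, there are $2^{\Theta(2^m)}$ sinks (Theorem 9). Each has an open basin, so the number of basins is exponential in the number of sequences.
- For fixed $\gamma>\gamma_1$ and large $m$, the number of evolutionarily stable strategies (ESS) lies between $2^{2^{cm}}$ and $2^{2^{c'm}}$, for some $0<c<c'<1$ (Theorem 7).
- For $\gamma\le\gamma_0$ and every $m$, all sinks and ESS are pure (Theorem 4). When $g\ge\frac12$, no larger threshold depending only on $g$ has this property (Theorem 9).
- For fixed payoffs and $\gamma\to1$, mixed sinks first appear at length $(2+o(1))\sqrt{(\kappa+b)/(1-\gamma)}$. At lengths smaller by any fixed factor, almost every trajectory converges to a single sequence (Theorem 5).

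We also prove that every trajectory converges, for all parameters (Theorem 2).

**Paper Structure.** Sections 2 and 3 cover earlier work and background. Section 4 derives a stability test. Section 5 proves convergence and identifies regimes with pure limits. Section 6 constructs and counts mixed stable populations, and Section 7 discusses what remains open.

## 2 Related Literature

Berker and Conitzer [2] introduced repeated games with restarts and studied optimal stable sequences. Fleischmann, Fragkia and Berker [3] extended this to asymmetric play. The closest work is [1], which treats global convergence for $m=3$ and $T+P\ge2R$ (Lemma 7 there) and counts pure equilibria (Lemma 12). It also shows that a mixed equilibrium containing pure defection is not an ESS (Lemma 10). Our examples show that the restriction to equilibria containing pure defection cannot be dropped.

Polymorphism is known in the related model where separated agents are rematched. Fujiwara-Greve and Okuno-Fujiwara find neutrally stable mixtures that outperform monomorphic equilibria [4], as well as a continuum of weakly stable distributions [5]. Izquierdo, Izquierdo and van Veelen [6] connect neutral stability in that model to Lyapunov stability. Payoffs there are nonlinear in the population. Our mixtures are isolated attractors of a matrix game, and they always earn less than the best stable sequence.

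Matrices can be designed to have exponentially many ESS in their dimension [7]. Here the matrix cannot be designed, since $a$, $b$, $\gamma$ and $m$ determine it.

We borrow three standard ideas: decomposing evolutionary dynamics along subgames [8], lazy expansions in non-integer bases [9], and the centre-stable manifold argument for discarding unstable equilibria [10].

## 3 Preliminaries

### 3.1 Repeated Prisoner's Dilemma with Restarts

A strategy is a sequence $s\in\{C,D\}^m$ whose last action repeats forever. Let $B$ be the stage game and $\gamma\in(0,1)$. If $s\ne t$ first differ in round $\tau$, the payoffs of [1], multiplied by $1-\gamma$, are

$$A(s,t)=\frac{1-\gamma}{1-\gamma^\tau}\sum_{i=1}^{\tau}\gamma^{i-1}B_{s_i,t_i},\qquad 
A(s,s)=(1-\gamma)\sum_{i=1}^m\gamma^{i-1}B_{s_i,s_i}+\gamma^mB_{s_m,s_m}.$$

These are weighted averages of stage payoffs, so we may normalise $(T,R,P,S)=(1+a,1,0,-b)$. We write

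$$\lambda=b\,\frac{1-\gamma}{\gamma},\qquad \mu=1-a\,\frac{1-\gamma}{\gamma},\qquad \delta=\mu-\lambda=1-g\,\frac{1-\gamma}{\gamma}.$$

### 3.2 Replicator Dynamics

A population $x$ is a probability vector on $\{C,D\}^m$, evolving by

$$\dot x_s=x_s\big[(Ax)_s-x\cdot Ax\big].$$

It is *mixed* if it uses at least two sequences. A rest point is a *sink* if all eigenvalues of the Jacobian on the tangent space have negative real part. It is *weakly stable* if none has positive real part. Weakly stable rest points are Nash equilibria.

We use the following standard facts [11, 12]. An ESS is weakly stable, is the only ESS with its support, and satisfies

$$y\cdot Ay<0\quad\text{for all }y\neq0\text{ with }\textstyle\sum_s y_s=0\text{ and }\operatorname{supp}y\subseteq\operatorname{supp}x. \tag{1}$$

Conversely, a sink satisfying (1) is an ESS.

### 3.3 Dynamical Systems

The convergence proof needs two published results.

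**Pfaffian closure** [13]. There is an o-minimal expansion of the real field in which every antiderivative of a continuous definable function on an open interval is definable. In particular, $\exp$ is definable. As in any such structure, derivatives and implicitly defined functions of definable data are definable, and a bounded definable function of $t$ converges as $t\to\infty$ [14].

**Centre-stable manifolds** [15, Theorem III.7]. Suppose a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then that point has a neighbourhood $U$ such that the points whose forward orbits stay in $U$ lie in a submanifold of positive codimension.

## 4 Repeated Games with Restarts: The Tree of Histories

A *node* is a word $w$ in $C$ and $D$, and $k=|w|$ denotes its length. Every word counts as an extension of itself. The self-play payoffs of sequences extending $w$ lie between

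$$\underline w=(1-\gamma)\sum_{i:\,w_i=C}\gamma^{i-1}\qquad\text{and}\qquad \overline w=\underline w+\gamma^k .$$

When a sequence extending $wD$ meets one extending $wC$, they earn respectively

$$T_w=\frac{\overline w-\gamma^{k+1}\mu}{1-\gamma^{k+1}},\qquad S_w=\frac{\underline w-\gamma^{k+1}\lambda}{1-\gamma^{k+1}} .$$

Since $\lambda>0$, $\mu<1$ and $0\le\underline w<\overline w\le1$, we have $T_w>\underline w$ and $S_w<\overline w$.

Let $x_w$ be the total share of sequences extending $w$, and call $w$ *reached* if $x_w>0$. In that case let $x^w$ be the conditional population, and put

$$V_w=x^w\cdot Ax^w,\qquad u_w=\gamma^{-k}(V_w-\underline w).$$

We call $u_w$ the *value* at $w$. For $k<m$, write $p_w=x_{wC}/x_w$ and $q_w=1-p_w$. The node is a *$C$-node* if $p_w=1$, a *$D$-node* if $p_w=0$, and a *split* otherwise.

Whenever the relevant child is reached, define $\alpha_w=T_w-V_{wC}$ and $\beta_w=S_w-V_{wD}$. Introduce the thresholds

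$$\xi_w=1-\frac{\mu-\overline w}{1-\gamma^{k+1}},\qquad \eta_w=\frac{\underline w-\lambda}{1-\gamma^{k+1}},$$

so that $T_w=\overline w-\gamma^{k+1}(1-\xi_w)$ and $S_w=\underline w+\gamma^{k+1}\eta_w$. Substitution gives

$$\begin{aligned}
\alpha_w&=\gamma^{k+1}(\xi_w-u_{wC})=\frac{\gamma^{k+1}}{1-\gamma^{k+1}}\,(1-\mu+V_{wC}-u_{wC}),\\
\beta_w&=\gamma^{k+1}(\eta_w-u_{wD})=\frac{\gamma^{k+1}}{1-\gamma^{k+1}}\,(V_{wD}-\lambda-u_{wD}),
\end{aligned}\tag{2}$$

and, as $\gamma\delta<1$,

$$1-\xi_w+\eta_w=\frac{\delta-\gamma^k}{1-\gamma^{k+1}}<\delta. \tag{3}$$

Stability can now be tested one node at a time.

**Lemma 1.** *A population is a rest point if and only if $p_w\alpha_w=q_w\beta_w$ at every split. A rest point is a sink if and only if*

- *$u_{wC}>\xi_w$ at every $C$-node;*
- *$u_{wD}>\eta_w$ at every $D$-node;*
- *$u_{wC}<\xi_w$ and $u_{wD}<\eta_w$ at every split.*

*It is weakly stable if and only if the corresponding weak inequalities hold. A sink is determined by its support.*

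*Proof.* All sequences extending $w$ earn the same payoff against any given sequence that does not extend $w$. Hence

$$\dot x^w_s=x_w\,x^w_s\big[(Ax^w)_s-V_w\big], \tag{4}$$

and at a split

$$\dot p_w=x_wp_wq_w\,(q_w\beta_w-p_w\alpha_w). \tag{5}$$

The $p_w$ at the splits are coordinates on the open face containing $x$, which proves the first claim.

The bracket in (5) vanishes at a rest point and depends only on coordinates at extensions of $w$. The Jacobian along the face is therefore triangular, with diagonal entries $-x_wp_wq_w(\alpha_w+\beta_w)$. At a rest point, $\alpha_w$ and $\beta_w$ have the same sign.

The remaining eigenvalues are $(Ax)_s-x\cdot Ax$ for unused $s$. Let $w$ be the longest reached prefix of $s$. This eigenvalue is $x_w\alpha_w$ if $w$ is a $C$-node and $x_w\beta_w$ if it is a $D$-node. Every $C$-node and $D$-node arises in this way, so (2) gives the criteria.

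Finally, at a sink, $p_w=\beta_w/(\alpha_w+\beta_w)$ determines the shares from the leaves upwards. ∎

The value at a leaf is $1$ if it ends in $C$ and $0$ otherwise. Put $f_C(u)=1-\gamma+\gamma u$ and $f_D(u)=\gamma u$. At a split of a rest point,

$$V_w=p_wV_{wC}+q_wS_w=p_wT_w+q_wV_{wD}. \tag{6}$$

Consequently, the values of a rest point satisfy

$$u_w=\begin{cases}f_C(u_{wC})&\text{at a $C$-node},\\ f_D(u_{wD})&\text{at a $D$-node},\\ p_wf_C(u_{wC})+q_w\gamma\eta_w&\text{at a split}.\end{cases}\tag{7}$$

By (6) and induction from the leaves, these values lie in $[0,1]$, and in $(0,1)$ at splits.

## 5 Convergence to a Single Sequence

### 5.1 Every Trajectory Converges

The game is not an exact potential game [1, Lemma 2], but its dynamics can be integrated along the tree.

**Theorem 2.** *For all payoffs, $\gamma$ and $m$, every trajectory converges to a rest point. For Lebesgue-almost every initial population, the limit is weakly stable.*

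*Proof.* We show by induction from the leaves that every solution supported on extensions of $w$ is definable in the structure of Section 3.3. Only the case where $w$ is a split needs an argument.

Let $y^C$ and $y^D$ be the solutions starting from $x^{wC}(0)$ and $x^{wD}(0)$. They are definable by induction. Write $p=p_w$, $q=q_w$ and $\theta(t)=\int_0^tp$. By (4),

$$x(t)=p(t)\,y^C(\theta(t))+q(t)\,y^D(t-\theta(t)).$$

Put $G_C(r)=\int_0^r(T_w-y^C\cdot Ay^C)$ and $G_D(r)=\int_0^r(S_w-y^D\cdot Ay^D)$. Integrating (5) gives $p\,e^{G_C(\theta)}/p(0)=q\,e^{G_D(t-\theta)}/q(0)$. Integrating again gives

$$\frac1{p(0)}\int_0^{\theta}e^{G_C}=\frac1{q(0)}\int_0^{t-\theta}e^{G_D}.$$

The left side increases strictly in $\theta$ and the right side decreases, so this definable equation determines $\theta(t)$. Hence $\theta$, $p=\dot\theta$ and $x$ are definable, and $x(t)$ converges.

Now cover the rest points that are not weakly stable by countably many centre-stable neighbourhoods for the time-one map. A trajectory converging to such a point lies, at some integer time, in one of countably many null sets. The preimages of these sets under the flow are also null. ∎

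### 5.2 Impatience Excludes Mixed Limits

We first show that mixing cannot shorten the hazing period.

**Lemma 3.** *Let $x$ be a mixed, weakly stable rest point. There is a $d\ge\kappa-1$ such that all sequences in its support begin with $D^dC$, and every split $w$ satisfies*

$$\lambda\le\underline w<V_w<\overline w\le\gamma^d<\mu .$$

*Proof.* At a split, $\eta_w\ge u_{wD}\ge0$, so $\underline w\ge\lambda>0$. The shortest split $w^*$ therefore begins with $D^dC$ for some $d$. All used sequences and all splits extend $w^*$, which gives $\overline w\le\gamma^d$.

Since $D^d$ is a $C$-node, $T_{D^d}\le V_{D^dC}=V_{w^*}<\gamma^d$. The inequality $T_{D^d}<\gamma^d$ is equivalent to $\gamma^d<\mu$. Finally, $d(1-\gamma)\ge1-\gamma^d>a(1-\gamma)$, so $d>a$. ∎

In particular, $x$ earns less than $D^dC^{m-d}$, which is a sink by Lemma 1.

**Theorem 4.** *If $\gamma\le\gamma_0$, then for every $m$ all weakly stable rest points are pure. Almost every trajectory then converges to a pure Nash equilibrium.*

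*Proof.* The hypothesis says that $\delta\le\min\{1-\gamma,\frac12\}$. Suppose $x$ is mixed and weakly stable, with shortest split $w^*$. Lemma 3 gives $\delta>0$.

Every $C$-node $w$ has $V_{wC}>\lambda$. Indeed, $V_{wC}=V_{w^*}$ if $w$ precedes $w^*$, and $V_{wC}\ge\underline{wC}>\underline{w^*}$ otherwise. By (2),

$$u_{wC}\ge1-\mu+V_{wC}>1-\delta\qquad\text{at every $C$-node.}\tag{8}$$

We claim that each reached node has $u_w=1$ or $u_w\le1-\delta$. This holds at the leaves, and we proceed upwards.

- At a $D$-node, $u_w\le\gamma\le1-\delta$.
- At a $C$-node, (8) forces $u_{wC}=1$, so $u_w=1$.
- At a split, $u_{wC}\le\xi_w<1$ by Lemma 3, so $u_{wC}\le1-\delta$. Then (3) gives $\eta_w<\delta$ and $\xi_w-u_{wC}>\eta_w\ge\eta_w-u_{wD}$. Thus $\alpha_w>\beta_w\ge0$, and so $p_w<\frac12$. Since $\gamma\delta\le\frac12$, equation (7) gives
$$u_w\le p_w(1-\gamma\delta)+q_w\gamma\delta\le\tfrac12\le1-\delta .$$

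The $C$-node $D^d$ of Lemma 3 therefore has value $1$. This says $V_{w^*}=\gamma^d$, contradicting that lemma. The last assertion follows from Theorem 2. ∎

### 5.3 Short Sequences Exclude Mixed Limits

Let $m^*(\gamma)$ be the least $m$ for which a mixed, weakly stable rest point exists. For $m<m^*(\gamma)$, almost every trajectory has a pure limit.

**Theorem 5.** *For fixed payoffs and $\gamma\to1$,*

$$m^*(\gamma)=(2+o(1))\sqrt{\frac{\kappa+b}{1-\gamma}} .$$

*The same formula holds for the least length admitting a mixed sink, and for the least length admitting a mixed ESS.*

*Proof.* Write $\nu=1-\gamma$. For the lower bound we may assume $m=O(\nu^{-1/2})$, so that $\gamma^m\to1$. Take a longest split $w$ of a mixed, weakly stable rest point. Exactly one used sequence $s$ extends $wC$, and exactly one, $s'$, extends $wD$.

Consider a reached node $w'$ of length $m-1$ with $\underline{w'}>\lambda$. It has $\eta_{w'}>0$ and, by Lemma 3, $\xi_{w'}<1$. By Lemma 1 it must be a $C$-node. Hence $s$ ends in $C$, and

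$$T_w\ge V_{wC}\ge\gamma^m=1-o(1).$$

If $\underline w=\lambda$, then $w$ has at least $b$ letters $C$ and at least $\kappa-1$ letters $D$. This would give

$$T_w\le\frac{b/\gamma+1+a}{\gamma^m(k+1)}\le(1+o(1))\frac{1+a+b}{\kappa+b},$$

which is impossible because $\kappa>1+a$. So $\underline w>\lambda$, and $s'$ also ends in $C$.

Let $h\ge\kappa-1$ count the letters $D$ in $w$. From the definition of $A$ and from $\beta_w\ge0$,

$$\gamma^m\,\frac{h+1+b}{k+1}\le1-S_w\le1-V_{wD}\le\nu\,(h+m-k-1).$$

Thus $\gamma^m(h+1+b)\le\nu mh+\nu m^2/4$. As $\gamma^m\ge1-\nu m$, it follows that

$$\nu m^2/4\ge(1-2\nu m)(\kappa+b),$$

which is the lower bound. Appendix A constructs a two-sequence sink and ESS of matching length. ∎

This justifies counting only pure basins in the regime of [1], where $m$ is fixed and $\gamma\to1$.

**Example.** Take $(T,R,P,S)=(5,3,1,0)$, $\gamma=0.9$ and $m=17$. The sequences

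$$D^2C^5DC^5DC^3\qquad\text{and}\qquad D^2C^4D^{10}C$$

form a sink and an ESS, with shares close to $0.954$ and $0.046$. Appendix A verifies this.

## 6 The Structure and Number of Stable Populations

Throughout this section, the payoffs and $\gamma$ are fixed. No constant depends on $m$.

### 6.1 Building Stable Populations

A *block at $w$* is a rest point supported on extensions of $w$ that satisfies the strict inequalities of Lemma 1 at all reached extensions of $w$. Its value is $u_w$. A block at the empty word is a sink. By Lemma 1 and (7), blocks can be built by three rules.

- A block at $wC$ of value $u>\xi_w$ is a block at $w$ of value $f_C(u)$.
- A block at $wD$ of value $u>\eta_w$ is a block at $w$ of value $f_D(u)$.
- Blocks at $wC$ and $wD$, of values $u<\xi_w$ and $u'<\eta_w$, *mix* into a block at $w$ of value
$$F_w(u,u')=p\,f_C(u)+(1-p)\gamma\eta_w,\qquad p=\frac{\eta_w-u'}{(\eta_w-u')+(\xi_w-u)} .$$

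Mixing needs low values, whereas cooperation in earlier rounds needs high ones. We reconcile the two by mixing a branch whose value is just below $\xi_w$ with a small share of a poor branch.

Fix a target payoff $v\in(\lambda,\mu)$, and put $\xi=1-\mu+v$ and $\eta=v-\lambda$. Then

$$0<\eta<v<\xi<1,\qquad \xi-\eta=g(1-\gamma)/\gamma .$$

Let $F$ denote $F_w$ with $(\xi,\eta)$ in place of $(\xi_w,\eta_w)$. For every $u'<\eta$,

$$\lim_{u\uparrow\xi}F(u,u')=f_C(\xi)>\xi. \tag{9}$$

Call $w$ *$\epsilon$-deep* if $|\xi_{w'}-\xi|\le\epsilon$ and $|\eta_{w'}-\eta|\le\epsilon$ for all words $w'$ extending $w$. The *height* of $w$ is $m-|w|$.

**Definition 1.** A number $z\in[0,1]$ is *admissible* if there are letters $\sigma_1,\sigma_2,\ldots$, numbers $z_0=z,z_1,\ldots$ in $[0,1]$ and a margin $\theta>0$ such that, for all $i\ge1$,

$$z_{i-1}=f_{\sigma_i}(z_i),\qquad z_i\ge\begin{cases}\xi+\theta&\text{if }\sigma_i=C,\\ \eta+\theta&\text{if }\sigma_i=D.\end{cases}$$

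We fix one such expansion and write $\omega_J(z)=\sigma_1\cdots\sigma_JC^J$.

The words $\omega_J(z)$ steer a high value towards a prescribed one.

**Lemma 6.** *Let $\rho>0$.*

1. *If $v<\mu-(1-\gamma)/\gamma$, then every $z\in(\gamma\eta,1]$ is admissible. This includes $z=v$.*
2. *Let $z$ be admissible, $J$ large, $\epsilon$ small and $w$ an $\epsilon$-deep node. Every block at $w\,\omega_J(z)$ of value at least $\xi+\rho$ is a block at $w$, with value within $\gamma^J$ of $z$.*
3. *Let $v$ be admissible and $\epsilon>0$. For large $J$, the node $\omega_J(v)$ is $\epsilon$-deep, and every block there of value at least $\xi+\rho$ is a sink.*

*Proof.* (1) Let $\zeta=2-1/\gamma$. Then $\zeta>\xi$ by hypothesis, and $f_C(\zeta)=\gamma$. Choose $\sigma_i=D$ if $z_{i-1}\le\gamma$, and $\sigma_i=C$ otherwise. A letter $C$ gives $z_i\in(\zeta,1]$, and a letter $D$ gives $z_i=z_{i-1}/\gamma\le1$. So every $z_i$ is at least $\min\{z,\zeta\}$, and after a letter $D$ we have $z_i\ge\min\{z,\zeta\}/\gamma>\eta$.

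(2) Take $\gamma^J\le\theta/2$ and $\epsilon<\min\{\rho,\theta/2\}$, and read $\omega_J(z)$ backwards. Since $f_C(u)\ge u$, the first rule applies along $C^J$. It produces a value of at least $1-\gamma^J\ge z_J-\theta/2$.

Both $f_C$ and $f_D$ are increasing contractions of ratio $\gamma$. The value to which $f_{\sigma_i}$ is applied is therefore at least $z_i-\theta/2$, which exceeds the relevant threshold. The final value is within $\gamma^J$ of $z$.

(3) Let $\sigma=\sigma_1\cdots\sigma_J$. The interval $[\underline\sigma,\overline\sigma]$ has length $\gamma^J$ and contains $v=\underline\sigma+\gamma^Jz_J$. It also contains $\underline{w'}$ and $\overline{w'}$ for every extension $w'$ of $\sigma$. Hence $\omega_J(v)$ is $\epsilon$-deep for large $J$.

The same interval contains the block's payoff $V$. By the second form of (2), the conditions at proper prefixes of $\omega_J(v)$ can be tested with the thresholds $1-\mu+V$ and $V-\lambda$. These are within $\gamma^J$ of $\xi$ and $\eta$, so the argument for part 2 applies. ∎

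### 6.2 Evolutionarily Stable Strategies

An ESS must satisfy (1), which couples different splits. We weaken that coupling by placing long unbranched stretches between them.

**Theorem 7.** *If $\gamma>\gamma_1$, there are constants $0<c<c'<1$ such that, for all large $m$, the number of ESS lies between $2^{2^{cm}}$ and $2^{2^{c'm}}$. The ESS giving the lower bound are sinks.*

*Proof.* **Lower bound.** The hypothesis is equivalent to $\delta>(1-\gamma)/\gamma$, so we can choose $v$ as in Lemma 6(1). Fix $z_D\in(\gamma\eta,\eta)$. By (9), there are $z_C\in(\eta,\xi)$ and $\rho\in(0,1)$ with

$$F(z_C,z_D)>\xi+\rho,\qquad \gamma(\eta-z_D)>\rho .$$

Put $K=10/\rho$. Call a block at $w$ *good* if its value is at least $\xi+\rho$ and

$$y\cdot Ay<\big(V_w+K\gamma^{|w|}\big)\Big(\sum_sy_s\Big)^2 \tag{10}$$

for every nonzero real vector $y$ supported within its support. For small $\epsilon$, the sequence $wC\cdots C$ is a good block at every $\epsilon$-deep node of positive height.

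Fix $J$ large, with $K\gamma^{2J+1}\le\rho/6$, and $\epsilon$ small. Let $w$ be $\epsilon$-deep, and take good blocks at $wC\,\omega_J(z_C)$ and $wD\,\omega_J(z_D)$. By Lemma 6(2) and continuity, they mix into a block at $w$ with value at least $\xi+\rho$ and with $\gamma^{-k}\beta_w\ge\rho$. We check that this block satisfies (10).

Let $y_C$ and $y_D$ be the sums of $y$ over the two branches, and let $\Sigma=y_C+y_D$. Applying (10) in each branch gives

$$\gamma^{-k}\big(y\cdot Ay-V_w\Sigma^2\big)<Q(y_C,y_D)+\tfrac\rho6\,(y_C^2+y_D^2),\tag{11}$$

where $Q$ is the quadratic form of the matrix

$$\gamma^{-k}\begin{pmatrix}V_{wC}-V_w&S_w-V_w\\T_w-V_w&V_{wD}-V_w\end{pmatrix}.$$

All payoffs appearing here lie in $[\underline w,\overline w]$, so the entries lie in $[-1,1]$. Also, $Q(-1,1)=-\gamma^{-k}(\alpha_w+\beta_w)\le-\rho$. Write $(y_C,y_D)=\Sigma(1,0)+y_D(-1,1)$. The right side of (11) is then at most

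$$\Sigma^2+4|\Sigma y_D|-\rho y_D^2+\tfrac\rho6\,(2\Sigma^2+3y_D^2)\le\Big(2+\frac8\rho\Big)\Sigma^2\le K\Sigma^2 .$$

So the mixed block is good.

Let $H(n)$ be the least number of good blocks at an $\epsilon$-deep node of height $n$. We have shown that $H(n)\ge1$ for $n\ge1$, and that

$$H(n)\ge H(n-2J-1)^2+1\qquad(n\ge2J+2).$$

Hence $\log_2\log_2H(n)\ge n/(2J+1)-O(1)$. By Lemma 6(3), there is a fixed $\epsilon$-deep node at which all good blocks are sinks. They are ESS because (10) implies (1).

**Upper bound.** Fix $L\ge2$ with $2\gamma^{L-1}\le1-\delta$. Suppose an ESS uses a sequence $s$ extending $wC^L$ and a sequence $s'$ extending $wDC^{L-1}$. Then $w$ is a split, so Lemma 3 and (3) give $T_w<\overline w$ and $S_w<\underline w+\gamma^{k+1}\delta$. It follows that

$$A(s,s)+A(s',s')\ge\overline w+\underline w+\gamma^{k+1}-2\gamma^{k+L}>T_w+S_w .$$

This contradicts (1) for the vector with $y_s=1$, $y_{s'}=-1$ and all other entries zero.

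Every node thus has at most $2^L-1$ reached descendants $L$ levels below it. The support has size at most $M=2^L(2^L-1)^{m/L}$, and there are at most $(2^m+1)^M$ such supports. ∎

### 6.3 The Number of Basins

Sinks need not satisfy (1), and they can branch at every level of a large subtree.

**Proposition 8.** *Suppose that $v$ is admissible, $\eta$ is not a power of $\gamma$, and $g>\gamma(1-\eta)$. Then*

$$u^+:=\gamma\eta+(1-\gamma)\frac{\gamma\eta}{\gamma\eta+g}<\eta .$$

*If, moreover, some admissible $z\in(\eta,\xi)$ has $F(z,u^+)>\xi$, then there is a $c>0$ such that at least $2^{c2^m}$ sinks exist for all large $m$.*

*Proof.* The inequality $u^+<\eta$ rearranges to $g>\gamma(1-\eta)$. For $u,u'\in[\gamma\eta,\eta]$, we have $F(u,u')=\gamma\eta+p\,(f_C(u)-\gamma\eta)$, where

$$0\le p\le\frac{(1-\gamma)\eta}{(1-\gamma)\eta+\xi-\eta}=\frac{\gamma\eta}{\gamma\eta+g}$$

and

$$0<(1-\gamma)(1-\gamma\eta)\le f_C(u)-\gamma\eta\le1-\gamma .$$

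Thus $F$ maps $[\gamma\eta,\eta]^2$ into $[\gamma\eta,u^+]$.

Choose $j\ge1$ with $\gamma^j<\eta<\gamma^{j-1}$, and choose $\bar u$ with $\max\{u^+,\gamma^j\}<\bar u<\eta$. Call a block *low* if its value lies in $[\gamma(\eta-\epsilon),\bar u]$.

Let $\epsilon$ be small and $w$ be $\epsilon$-deep. Any two low blocks at $wC$ and $wD$ can be mixed. By the estimates above and uniform continuity, the result has value between $\gamma\eta_w$ and $u^++o(1)$, uniformly as $\epsilon\to0$. It is therefore low. The single sequence $wD^jC\cdots C$ is also a low block, of value $\gamma^j$, whenever the height exceeds $j$.

The least number $N(n)$ of low blocks at an $\epsilon$-deep node of height $n$ hence satisfies

$$N(j+1)\ge1,\qquad N(n)\ge N(n-1)^2+1\quad(n\ge j+2).$$

For $n\ge j+3$, this gives at least $N(n-1)^2\ge2^{2^{n-j-2}}$ blocks of value at most $u^++o(1)$.

It remains to attach these blocks to the root. Choose $\rho>0$ with $F(z,u^+)>\xi+\rho$, and then take $J$ large and $\epsilon$ small. Let $w$ be a fixed $\epsilon$-deep node supplied by Lemma 6(3).

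At $wC$, take the sequence $wC\,\omega_J(z)C\cdots C$. By Lemma 6(2), it is a block with value within $\gamma^J$ of $z$. At $wD$, take any of the blocks just counted. The function $F(z,\cdot)$ is decreasing on $[0,\eta)$, because $f_C(z)>\gamma\eta$. By continuity, the two blocks mix to a value of at least $\xi+\rho$, and so they form a sink. Different choices at $wD$ give different sinks, and $wD$ has height $m-O(1)$. ∎

We can now prove the main result.

**Theorem 9.** *The number of sinks is $2^{\Theta(2^m)}$ as $m\to\infty$ in each of the following cases.*

1. *The payoffs are arbitrary and $\gamma>\max\{\gamma_1,\frac1{g+1}\}$.*
2. *$g\ge\frac12$, $\gamma>\gamma_0$, and $a>0$ is sufficiently small in terms of $g$ and $\gamma$, with $b=g-a$.*

*Proof.* A sink is determined by its support, so there are at most $2^{2^m}$ sinks. For the lower bound we verify the hypotheses of Proposition 8.

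(1) As $v$ increases to $\mu-(1-\gamma)/\gamma>\lambda$, the quantity $\gamma(1-\eta)$ tends to $(g+1)(1-\gamma)$, which is less than $g$. Take $v$ slightly below this limit, with $\eta$ not a power of $\gamma$. By Lemma 6(1), both $v$ and every $z\in(\eta,\xi)$ are admissible. By (9), any $z$ close enough to $\xi$ has $F(z,u^+)>\xi$.

(2) Here $\gamma>\frac12$ and $\eta_0:=\gamma-g(1-\gamma)/\gamma>0$. Take $v=z=\gamma$, so that

$$\xi=\gamma+a\,\frac{1-\gamma}{\gamma},\qquad \eta=\eta_0+a\,\frac{1-\gamma}{\gamma}.$$

For all small $a>0$, we have $v\in(\lambda,\mu)$ and $\eta$ is not a power of $\gamma$. The expansion $DCCC\cdots$ shows that $\gamma$ is admissible.

Since $g>1-\gamma$, we have $\gamma(1-\eta_0)=(\gamma+g)(1-\gamma)<g$. Hence $g>\gamma(1-\eta)$, and $\eta-u^+$ stays bounded away from zero as $a\to0$. Meanwhile $\xi-z\to0$, and therefore

$$F(z,u^+)-\xi\to f_C(\gamma)-\gamma=(1-\gamma)^2>0 .$$

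This completes the verification. ∎

For $g\ge\frac12$, the threshold $\gamma_0=\frac12\big(\sqrt{g^2+4g}-g\big)$ is thus exact. At or below it, no game with that $g$ has a mixed sink. Above it, some game has $2^{\Theta(2^m)}$ of them. In case 1, Theorem 7 also shows that the fraction of sinks which are ESS tends to zero.

### 6.4 Imperfect Restarts

Suppose that an interaction also restarts with probability $r<1$ after each agreement. By the payoff formula for imperfect restarts in [1], the resulting matrix is a positive multiple of the original one at discount factor $\gamma(1-r)$. All our results hold with this substitution. For the payoffs $(5,3,1,0)$, any fixed $r<2/7$ gives $2^{\Theta(2^m)}$ sinks once $\gamma$ is close enough to one.

## 7 Discussion

Pure equilibria describe almost every trajectory when agents are impatient, or when sequences are short compared with $(1-\gamma)^{-1/2}$. For patient agents with long sequences, they account for a doubly exponentially small fraction of the attractors. With payoffs $(5,3,1,0)$ and large $m$, stable cooperative sequences appear once $\gamma>1/2$ [1]. All sinks remain pure up to $\gamma=(\sqrt{33}-3)/4$, and there are $2^{\Theta(2^m)}$ sinks for each fixed $\gamma>5/7$.

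Our results have two limitations. For an individual game, we do not in general decide whether mixed sinks exist when $\gamma_0<\gamma\le\gamma_1$. We also count basins without measuring them: each has positive volume, but the mixed ones may be rarely reached from a uniformly random start. Finding their combined volume, and how long they persist in a finite population, would show when this diversity can be observed.

## References

[1] B. Russell, C.-w. Leung, P. Turrini. Convergence of replicator dynamics in the repeated Prisoner's Dilemma with restarts. arXiv:2606.18965 (2026).

[2] R. E. Berker, V. Conitzer. Computing optimal equilibria in repeated games with restarts. IJCAI (2024). arXiv:2406.00851.

[3] H. Fleischmann, K. Fragkia, R. E. Berker. Beyond symmetry in repeated games with restarts. arXiv:2505.14847 (2025).

[4] T. Fujiwara-Greve, M. Okuno-Fujiwara. Voluntarily separable repeated Prisoner's Dilemma. *Review of Economic Studies* 76 (2009).

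[5] T. Fujiwara-Greve, M. Okuno-Fujiwara. Diverse behavior patterns in a symmetric society with voluntary partnerships. Working paper (2016).

[6] S. S. Izquierdo, L. R. Izquierdo, M. van Veelen. Repeated games with endogenous separation. Working paper (2021).

[7] I. M. Bomze, W. Schachinger, R. Ullrich. The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem. *Mathematics of Operations Research* 43 (2018).

[8] R. Cressman. *Evolutionary Dynamics and Extensive Form Games*. MIT Press (2003).

[9] P. Erdős, I. Joó, V. Komornik. Characterization of the unique expansions $1=\sum q^{-n_i}$ and related problems. *Bulletin de la Société Mathématique de France* 118 (1990).

[10] I. Panageas, G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. EC (2016). arXiv:1403.3885.

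[11] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press (1998).

[12] P. D. Taylor, L. B. Jonker. Evolutionarily stable strategies and game dynamics. *Mathematical Biosciences* 40 (1978).

[13] P. Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik* 508 (1999).

[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press (1998).

[15] M. Shub. *Global Stability of Dynamical Systems*. Springer (1987).

## Appendix A: Additional Derivations

A sink with two sequences is an ESS, because $y=(1,-1)$ gives $y\cdot Ay=-(\alpha_w+\beta_w)<0$ at its split. In both constructions below, it therefore suffices to check Lemma 1.

Both begin with $D^dC$, where $\gamma^d<\mu$. The opening $D$-nodes pass the test because their threshold $\eta_{w'}$ is negative. The final runs of $C$ pass because their value is $1>\xi_{w'}$. Two further observations reduce the remaining work.

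- Moving up a run of $C$-nodes, the value does not decrease and the threshold decreases. Only the last node of the run needs checking.
- Moving down a run of $D$-nodes with $\underline{w'}>\lambda$, the value does not decrease and the threshold decreases. Only the first node of the run needs checking.

### A.1 The upper bound in Theorem 5

Let $\nu=1-\gamma$, $d=\kappa-1$ and $c=d-a\in(0,1]$. Fix $\ell>0$ such that

$$\kappa+b<\ell^2<\kappa+b+1\qquad\text{and}\qquad c/\ell^2\text{ is irrational}.$$

For an integer $n=\ell/\sqrt\nu+O(1)$, to be chosen below, put $m=2n+1$ and

$$w=D^dC^{n-1-d},\qquad s=wC\,D^iC^{n+1-i},\qquad s'=wD\,D^nC .$$

Here $i=\lfloor I(n)\rfloor+1$, where

$$I(n)=\frac{\log X(n)}{\log\gamma},\qquad X(n)=1-\frac{\mu-\gamma^d}{1-\gamma^n}=\xi_w .$$

Since $\mu-\gamma^d\sim c\nu$, we have $1-X(n)\sim c/n$ and $i\sim(c/\ell^2)n<n$. The two branch values are $u_{wC}=\gamma^i<\xi_w$ and $u_{wD}=\gamma^n$. Direct expansion gives

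$$1-\gamma^i\sim\frac cn,\qquad 1-\gamma^n\sim\frac{\ell^2}n,\qquad 1-\eta_w\sim1-\eta_{wC}\sim\frac{\kappa+b}n,\qquad 1-\eta_{wD}\sim\frac{\kappa+b+1}n .$$

For small $\nu$, it follows that $\gamma^{i-1}>\eta_{wC}$, $\gamma^{n-1}>\eta_{wD}$ and $\gamma^n<\eta_w$. So both branches are blocks, and they mix at $w$. It remains to check the parent of $w$, which requires $u_w>X(n-1)$.

Treating $n$ as a real variable, we have $X'(n)\sim c\nu/\ell^2$ and $I'(n)\to-c/\ell^2$. Fix $\sigma>0$. Since $c/\ell^2$ is irrational, finitely many of its multiples meet every arc of length $\sigma/2$ modulo one. For small $\nu$, we can therefore choose $n$ within a bounded distance of $\ell/\sqrt\nu$ such that $i-I(n)<\sigma$. Then

$$\xi_w-\gamma^i\le2\sigma\nu,\qquad q_w\le\frac{\xi_w-\gamma^i}{\eta_w-\gamma^n}=O(\sigma\nu n),$$

with an implied constant independent of $\sigma$. By (7) and $1-\gamma\eta_w=O(1/n)$,

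$$u_w\ge\gamma^i-q_w(1-\gamma\eta_w)=X(n)-O(\sigma\nu).$$

As $X(n)-X(n-1)\sim c\nu/\ell^2$, a sufficiently small fixed $\sigma$ gives $u_w>X(n-1)$. The mixture is therefore a sink at length $m\sim2\ell/\sqrt\nu$. Letting $\ell^2$ decrease to $\kappa+b$ completes the proof. ∎

### A.2 The example

Here $\mu=8/9$, $\lambda=1/18$, and the split is $w=D^2C^4$. The remaining conditions of Lemma 1 are listed below, rounded to four decimal places.

| Node | Type | Child's value | Required relation to threshold |
|---|---|---|---|
| $wCDC^5$ | $D$-node | $1$ | $>0.5866$ |
| $wCDC^4$ | $C$-node | $0.9$ | $>0.8301$ |
| $wC$ | $D$-node | $0.9410$ | $>0.4849$ |
| $wD$ | $D$-node | $0.4305$ | $>0.3916$ |
| $w$ | split, branch $C$ | $0.8469$ | $<0.8488$ |
| $w$ | split, branch $D$ | $0.3874$ | $<0.4275$ |
| $D^2C^3$ | $C$-node | $0.8402$ | $>0.8316$ |

All of them hold, and $q_w=\alpha_w/(\alpha_w+\beta_w)\approx0.046$.
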